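# Similarity Caching through an Index: Tight Regret Bounds under a Lookup Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache uses a nearest-neighbor index to serve requests without scanning the catalog. The policy AÇAI achieves $O(\sqrt T)$ $(1-1/e)$-regret over $T$ requests, but its updates range over the whole catalog. We determine what is achievable when learning must also go through the index. We consider inner-product dissimilarities on the unit ball, a fetching cost $c_f\le1/2$, $k$ objects per answer, and a cache of size $h\ge k$. The policy may query an exact index at arbitrary points, may store only objects it has seen, and sees at most $Q\ge4h^2$ results. Computation and cache updates are free. In unrestricted dimension, for every fixed $\psi\in(0,1]$, the optimal $\psi$-regret is
$$\Theta\Big(kT\min\Big\{c_f,\sqrt{\ln(2h/k)/\ln Q}\Big\}\Big),$$
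up to an additive $O(kc_f\sqrt{hT\ln Q})$. For fixed $h,k,c_f$, a polynomial lookup budget therefore gives regret $\Theta(T/\sqrt{\ln T})$, and AÇAI's guarantee requires seeing $N^{1-o(1)}$ results on catalogs of $N$ objects. For $k=\psi=1$ in fixed dimension $d$, a constant amortized number of results per request allows $\tilde O(\sqrt T)$ regret if and only if $d\le5$.

## I. Introduction

Recommendation and retrieval services answer a request with the $k$ catalog objects closest to it. An edge server can shorten the response time by storing a few objects and accepting slightly worse answers. The catalog may be far larger than the number of requests this server will ever receive, so it is normally accessed through an index.

Si Salem, Neglia, and Carra [1] combined such an index with online mirror ascent. Their policy, AÇAI, obtains a fraction $1-1/e$ of the gain of the best static cache, up to a regret $O(h\sqrt{T\ln(N/h)})$, on every request sequence. Its two components scale differently. Serving needs only a short list of neighbors. Learning maintains one variable per catalog object, and the update time given in [1, Sec. IV-G] is at least linear in $N$ before practical shortcuts are applied.

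In this paper we ask whether the index can support learning too. The objects worth caching are moderately close to many requests, and they need not be among the nearest neighbors of any of them. A policy could search for them with synthetic queries, such as averages of past requests. We quantify how much any such strategy can achieve. Under the assumptions of Sec. IV-A, our contributions are the following:

- We construct catalogs on which every policy that sees $Q$ index results loses $\Omega(k\min\{c_f,\sqrt{\ln(2h/k)/\ln Q}\})$ per request, even against an arbitrarily small fixed fraction of the optimum. For fixed $h$ these catalogs have only $O(Q^{1+\varepsilon})$ objects. With polynomially larger catalogs, the bound also holds for cosine and squared Euclidean costs.
- We give a policy that matches this loss on arbitrary request sequences, up to a constant factor and a learning term. Its guarantee depends on neither the dimension nor the catalog size.
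- For $k=1$ and fixed $d\ge2$, $h$, and $c_f$, we show that the optimal loss per request against the undiscounted optimum is $\Theta(Q^{-2/(d-1)})$, again up to a learning term.

Sec. II recalls similarity caching and Sec. III reviews related techniques. Sec. IV states the model and the results. Complete proofs are in the Supplementary Material.

## II. Similarity Caches

We use the model of [1]. A server holds a catalog $\mathcal N$ of $N\ge h$ objects, and the cache holds a set $S\subseteq\mathcal N$ with $|S|\le h$. A request $r$ is answered with $k$ distinct objects. Object $o$ costs its dissimilarity $c_d(r,o)$, plus the fetching cost $c_f$ if $o\notin S$. The service cost and the caching gain are
$$C(r,S)=\min_{A\subseteq\mathcal N,\,|A|=k}\ \sum_{o\in A}\big(c_d(r,o)+c_f\mathbb 1_{\{o\notin S\}}\big),\qquad G(r,S)=C(r,\emptyset)-C(r,S).$$
The gain is nondecreasing in $S$ and lies in $[0,kc_f]$.

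A policy selects $S_t$ before seeing $r_t$. On a request sequence fixed in advance, its $\psi$-regret is
$$\psi\max_{|S|\le h}\sum_{t=1}^TG(r_t,S)-\mathbb E\sum_{t=1}^TG(r_t,S_t).$$

**Caching policies.** SIM-LRU [2] and QCache [3] store neighbor lists of past requests. They need little access to the catalog and come with no regret guarantee. The offline and dynamic problems for $k=1$ are studied in [4]. AÇAI has the guarantee recalled above [1, Theorem IV.3]. Recent work on semantic caching [5] bounds regret in a continuous query space, against caches made of observed queries. Our benchmark may use any catalog object, so discovering good objects is part of the problem. For exact caching this difficulty is absent, and logarithmic time per request suffices [6]. We are not aware of earlier regret bounds for similarity caching under a budget on index results.

## III. Other Relevant Background

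**Learning with optimization oracles.** An inner-product index is a linear optimization oracle. For linear rewards, one oracle call per round gives $O(\sqrt T)$ regret with dimension-dependent constants [7], or $O(T^{3/4})$ regret in any dimension [8]. For unstructured rewards, Hazan and Koren [9] show that vanishing regret takes time polynomial in the number of experts, even with an oracle for the best expert. The caching gain falls between these cases: catalog-independent learning is possible, but the time-averaged regret decays only logarithmically.

**Convex bodies.** Hiding a protruding point from an oracle is a classical way to prove lower bounds for norm maximization [10], and our fixed-dimension lower bound follows that pattern. Our main construction must do more. It hides objects that beat all the others by an arbitrarily large factor, withstands long result lists, and uses a catalog barely larger than the budget. Our fixed-dimension policy adapts the polytope approximations of Dudley [11] and of Bronshteyn and Ivanov [12].

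**Guessing small samples.** Enumerating small samples to locate cluster centers goes back to Inaba, Katoh, and Imai [13]. Building experts from subsets of rounds is due to Ben-David, Pál, and Shalev-Shwartz [14]. Our dimension-free policy combines both ideas with the Frank–Wolfe method [15].

## IV. Caching under a Lookup Budget

### A. Cost Assumptions

Objects and requests have embeddings in the Euclidean unit ball of $\mathbb R^d$. Distinct objects may share an embedding. The dissimilarity is
$$c_d(r,o)=1-\langle r,o\rangle .$$
For unit vectors this is the cosine distance, and also half the squared Euclidean distance. Throughout, we assume
$$1\le k\le h,\qquad 0<c_f\le\tfrac12,\qquad Q\ge4h^2 .$$

### B. Index Access

A *lookup* $(u,\ell)$ specifies a vector $u\in\mathbb R^d$ and a length $\ell\ge1$. It returns the $\ell$ objects with the largest scores $\langle u,o\rangle$, together with their embeddings. Ties follow a fixed order that is part of the instance.

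A *$Q$-policy* knows $d,N,h,k,c_f,T$, and $Q$. It learns about the catalog only through lookups, whose lengths must sum to at most $Q$, and it stores only objects that some lookup has returned. It may be adaptive and randomized, and it pays nothing for computation or cache updates. It is credited with $G(r_t,S_t)$ at each slot. Lists used to serve requests count toward $Q$ only if the policy also learns from them. With $Q=N$, it can list the whole catalog and run AÇAI.

Let $R_\psi(T,Q)$ be the smallest worst-case $\psi$-regret of a $Q$-policy over all dimensions, catalogs, and request sequences. Let $R^{(d)}_\psi(T,Q)$ be the same quantity in dimension $d$. Define
$$\rho\triangleq\min\left\{c_f,\ \sqrt{\frac{\ln(2h/k)}{\ln Q}}\right\}.$$

### C. Lower Bounds

**Theorem IV.1.** *For $\psi,\varepsilon\in(0,1]$ there are constants $c,C>0$, depending only on $\psi$ and $\varepsilon$, with the following property. For every $T$, every $Q$-policy has $\psi$-regret at least $c\,k\rho T$ on some instance of dimension at most $C\ln Q\ln\ln Q$. The instance can be chosen to satisfy either one of the following:*

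*(a) $N\le(2h)^CQ^{1+\varepsilon}$;*

*(b) all embeddings are unit vectors and $N\le Q^C$.*

*Proof (sketch).* Objects are words of $m$ blocks, and a request asks for a given codeword in a given block. A few secret *hubs* carry a codeword in every block. Each match is worth about $\min\{c_f,1/\sqrt m\}$. *Decoys* carry codewords in a small fraction of the blocks. Their remaining blocks are useless for every request, but for any query one choice of such a block scores at least as high as nearly all codewords. A lookup therefore reaches a hub only by guessing many of its codewords or by paying for a long list. The full proof is in Supplementary Material, Sec. II. ∎

Policies that never form synthetic queries have linear regret. This covers SIM-LRU and QCache, even when they are given AÇAI's serving rule.

**Proposition IV.1.** *Fix $\psi\in(0,1]$ and let $\ell\ge k$. Consider a policy that only looks up requests it has received, with lists of length at most $\ell$ and no limit on their number. For every $T$, it has $\psi$-regret $\Omega(kc_fT)$ on some unit-norm instance with $N=O(\ell h/k)$. The constants depend only on $\psi$.*

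The proof is in Supplementary Material, Sec. III.

### D. Theoretical Guarantees

**Theorem IV.2.** *There is an absolute constant $C$ such that, for all $\psi\in(0,1]$,*
$$R_\psi(T,Q)\le C\,k\rho T+2kc_f\sqrt{hT\ln Q}.$$

*Proof (sketch).* If we knew which requests an optimal object serves, imitating that object would be an online linear problem. Learning it from $m$ sampled requests costs $O(1/\sqrt m)$ per request. The policy tries all small subsets of one common sample and lets Hedge select $h$ of the resulting learners. Each learner spreads its choice over long result lists, so the $k$ objects of an answer rarely coincide. The full proof is in Supplementary Material, Sec. V. ∎

For $\delta<c_f$, we have $\rho\le\delta$ exactly when $Q\ge(2h/k)^{1/\delta^2}$. In this range, halving $\rho$ requires raising the budget to the fourth power.

**Corollary IV.2.1.** *Fix $h,k,c_f$ and $\psi\in(0,1]$.*

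*(i) If $T\le Q\le T^a$ for a fixed $a\ge1$, then $R_\psi(T,Q)=\Theta(T/\sqrt{\ln T})$ as $T\to\infty$.*

*(ii) Fix $\varepsilon\in(0,1)$. For all large $N$ and all $T$, every policy with budget $N^{1-\varepsilon}$ has $\psi$-regret $\Omega(T/\sqrt{\ln N})$ on some catalog of $N$ objects.*

*Proof.* Part (i) follows by substitution in the two theorems. For (ii), apply Theorem IV.1(a) with $Q=\lfloor N^{1-\varepsilon}\rfloor$. For large $N$ the catalog has at most $N$ objects. Complete it with zero vectors. In the construction these give no gain and can only push hubs down the lists, so the proof is unchanged. ∎

On the catalogs in (ii), AÇAI has $(1-1/e)$-regret $O(\sqrt{T\ln N})$. No policy with budget $N^{1-\varepsilon}$ can offer this guarantee once $T$ exceeds a sufficiently large multiple of $\ln^2N$.

### E. Fixed Dimension

**Theorem IV.3.** *Let $k=1$ and fix $d\ge2$, $h$, and $c_f$. There are constants $c,C>0$, depending on these parameters, such that*
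$$c\,TQ^{-2/(d-1)}\le R^{(d)}_1(T,Q)\le C\big(TQ^{-2/(d-1)}+\sqrt{T\ln Q}\big).$$

The proof is in Supplementary Material, Sec. VI. With $Q=\Theta(T)$, the undiscounted regret is thus $O(\sqrt{T\ln T})$ for $d\le5$, and $\Theta(T^{1-2/(d-1)})$ for $d\ge6$.

## V. Conclusion

A nearest-neighbor index supports serving much better than it supports learning. For inner-product costs in unrestricted dimension and fixed cache parameters, the best regret attainable with a polynomial lookup budget is of order $T/\sqrt{\ln T}$. Discounting the benchmark by $1-1/e$, or by any other constant, does not change this order.

These lower bounds concern black-box access to an index. They do not exclude data structures that are built from the whole catalog specifically for cache placement, and designing such structures is a natural next step. The exact fixed-dimension rate for $k>1$ also remains open.

## References

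[1] T. Si Salem, G. Neglia, and D. Carra, "Ascent similarity caching with approximate indexes," arXiv:2107.00957.

[2] S. Pandey et al., "Nearest-neighbor caching for content-match applications," *WWW*, 2009.

[3] F. Falchi et al., "Similarity caching in large-scale image retrieval," *Information Processing & Management*, 2012.

[4] M. Garetto, E. Leonardi, and G. Neglia, "Similarity caching: Theory and algorithms," *IEEE INFOCOM*, 2020.

[5] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong, "Continuous semantic caching for low-cost LLM serving," arXiv:2604.20021, 2026.

[6] D. Carra and G. Neglia, "An online gradient-based caching policy with logarithmic complexity and regret guarantees," arXiv preprint, 2024.

[7] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[8] E. Hazan and S. Kale, "Projection-free online learning," *ICML*, 2012.

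[9] E. Hazan and T. Koren, "The computational power of optimization in online learning," *STOC*, 2016.

[10] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," *Mathematika*, 2001.

[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[12] E. M. Bronshteyn and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, 1975.

[13] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering," *SoCG*, 1994.

[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[15] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

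[17] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, 2012.

---

# Supplementary Material

## I. Supporting Lemmas for Proof of Theorem IV.1

**Lemma 1.** *Let $b\ge2$, $\delta\in(0,1)$, and $p=\lceil4\delta^{-2}\ln b\rceil$. There are $b$ vectors in $\{\pm1/\sqrt p\}^p$ whose pairwise inner products are at most $\delta$.*

*Proof.* Draw the vectors independently and uniformly. By Hoeffding's inequality, a given pair fails with probability at most $e^{-p\delta^2/2}\le b^{-2}$. A union bound concludes. ∎

Let $\mathcal C=\{v_0,\dots,v_{\beta-1}\}\subset\mathbb R^p$ be given by Lemma 1 with $b=\beta$ and $\delta=1/8$, so that $p=\lceil256\ln\beta\rceil$. We call its elements *codewords*. A finite nonempty set $Z\subset\mathbb R^p$ is a *mask* if:

- **(M1)** $\langle v,z\rangle\le3/4$ for all $v\in\mathcal C$ and $z\in Z$;
- **(M2)** for each $u\in\mathbb R^p$, at most six codewords satisfy $\langle u,v\rangle>\max_{z\in Z}\langle u,z\rangle$.

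**Lemma 2.** *(a) For every $a>0$ there is $\Lambda\ge1$ such that, for all large $\beta$, some mask has norms at most $\Lambda$ and $1+|Z|\le\beta^a$.*

*(b) There is a mask with norms at most $1$ and $|Z|\le\beta^2$.*

*Proof.* (a) Choose $\nu\in(0,1/8]$ with $257\,\nu\ln(2e/\nu)\le a/2$, and let $s=\lceil\nu p\rceil\le p/4$. Let $Z$ contain all vectors with exactly $s$ nonzero entries, each equal to $\pm3\sqrt p/(4s)$. Their norms are at most $\Lambda=\nu^{-1/2}$. Moreover,
$$|Z|\le(2ep/s)^s\le(2e/\nu)^{\nu p+1},$$
which is at most $\beta^a-1$ for large $\beta$. Property (M1) follows from $\langle v,z\rangle\le\|z\|_1/\sqrt p=3/4$.

For (M2), let $A$ be the sum of the $s$ largest absolute entries of $u$, and let $u'$ be $u$ with those entries set to zero. Then
$$\max_{z\in Z}\langle u,z\rangle=\frac{3\sqrt p\,A}{4s},\qquad\|u'\|\le\frac{\sqrt p\,A}{s}.$$
Every codeword with $\langle u',v\rangle\le\|u'\|/2$ therefore satisfies
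$$\langle u,v\rangle\le\frac A{\sqrt p}+\frac{\sqrt p\,A}{2s}\le\frac{3\sqrt p\,A}{4s}.$$
Suppose that $j\ge1$ codewords have $\langle u',v\rangle>\|u'\|/2$. Their sum has norm greater than $j/2$ and squared norm at most $j+j(j-1)/8$. This forces $j<7$.

(b) Take all midpoints of two distinct codewords. Their inner products with codewords are at most $9/16$. For any $u$, the midpoint of the two highest-scoring codewords scores at least as much as every codeword except possibly the first. ∎

## II. Proof of Theorem IV.1

All constants in this section depend only on $\psi$ and $\varepsilon$.

**Parameters.** Set
$$g=\lceil8/\psi\rceil,\qquad a=\frac{\varepsilon}{4g},\qquad H=\lfloor h/k\rfloor,\qquad\beta=\max\{H,\beta_0\}.$$
Here $\beta_0\ge4$ is an integer constant large enough for Lemma 2(a) and for $7\le\beta_0^a$. For part (a) of the theorem use the mask of Lemma 2(a). For part (b) use that of Lemma 2(b), with $\Lambda=1$.

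Let $n_0=\lceil144\Lambda^2g\rceil$, and let $n$ be the least integer $n\ge n_0$ with $\beta^{(1-\varepsilon/4)n}\ge ghQ$. Put
$$m=gn,\qquad\gamma=\min\Big\{c_f,\frac1{24\Lambda\sqrt m}\Big\}.$$
Since $7^m\le\beta^{\varepsilon n/4}$ and $n\ge n_0$, we have
$$\frac{H\,7^m\,Q}{\beta^n}\le\frac1g,\qquad c_f\le n\gamma. \tag{1}$$
From $Q\ge4h^2$ we get $m=O(\ln Q/\ln\beta)$. Also $\beta^2\ge4H\ge2h/k$. Hence $\gamma=\Omega(\rho)$.

**Requests.** By Lemma 1, choose unit *tags* $e_{j,v}$, for $(j,v)\in[m]\times\mathcal C$, with pairwise inner products at most $1/(16\Lambda\sqrt m)$. They lie in dimension $D=O(m\ln(m\beta))$. We work in $(\mathbb R^p)^m\times\mathbb R^D$, whose dimension is $O(\ln Q\ln\ln Q)$.

Let $v^{(j)}$ have $v$ in block $j$ and zeros in the other blocks. Requests are drawn independently and uniformly from the $m\beta$ unit vectors
$$r_{j,v}=(v^{(j)},e_{j,v})/\sqrt2 .$$

**Catalog.** A *word* is an element $w\in(\mathcal C\cup Z)^m$. Its *weight* is the number of its blocks that are codewords, and its embedding is $(4\sqrt2\,\gamma w,\,0)$. There are three kinds of objects.

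- *Decoys:* for each $0\le i\le n$, there are $\beta^{n-i}$ copies of every word of weight $i$.
- *Anchors:* for each $(j,v)$, there are $k$ copies of $(0,\sqrt2(3\gamma+c_f)e_{j,v})$.
- *Hubs:* draw $\xi$ uniformly from $\mathbb Z_\beta^m$, independently of the requests. For each $i\in[H]$, there are $k$ copies of the word $(v_{\xi_1+i},\dots,v_{\xi_m+i})$, with indices modulo $\beta$.

Hubs come last in the tie order. Words have embeddings of norm at most $4\sqrt2\gamma\Lambda\sqrt m<1$, and anchors have norm at most $\sqrt2(1/8+1/2)<1$.

There are at most $\beta^n(1+|Z|)^m$ decoys and at most $km\beta+h$ other objects. Minimality of $n$ gives
$$\beta^n\le\beta^{n_0}(ghQ)^{1/(1-\varepsilon/4)}.$$
With the first mask, $(1+|Z|)^m\le\beta^{\varepsilon n/4}$. Since $\beta\le\beta_0h$ and $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$, we obtain $N\le(2h)^CQ^{1+\varepsilon}$. With the second mask, $N\le Q^C$.

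**Gains.** Fix a request $r=r_{j,v}$. Its inner product with a word $w$ is $4\gamma$ if $w_j=v$, and at most $3\gamma$ otherwise. Its inner product with its own anchors is $3\gamma+c_f\ge4\gamma$. With any other anchor it is at most $4c_f/(16\Lambda\sqrt m)\le3\gamma$.

Thus every uncached object costs at least $1-3\gamma$, and the $k$ anchors of $r$ attain this cost when the cache is empty. It follows that
$$G(r,S)\le\sum_{o\in S}\big(\langle r,o\rangle-3\gamma\big)_+ . \tag{2}$$
Call the expectation of $(\langle r,o\rangle-3\gamma)_+$ over a random request the *value* of $o$. A word of weight $i$ has value $i\gamma/(m\beta)$, and an anchor has value $c_f/(m\beta)$. Hence hubs have value $\gamma/\beta$ and, by (1), all other objects have value at most $\gamma/(g\beta)$.

The $H$ hub words have distinct codewords in each block. The cache holding all $kH\le h$ hubs therefore gains $k\gamma$ with probability $H/\beta$. Its expected gain per request is at least
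$$\frac{kH\gamma}{\beta}\ge\frac{h\gamma}{2\beta}. \tag{3}$$

**A single lookup.** Fix a lookup $(u,\ell)$, and let $u_1,\dots,u_m$ be the first $m$ blocks of $u$. Consider one hub word $x$, which is uniform in $\mathcal C^m$. Let $X$ count the blocks with
$$\langle u_j,x_j\rangle>\max_{z\in Z}\langle u_j,z\rangle .$$
The blocks are independent, so (M2) gives $\mathbb E\,\beta^X\le7^m$.

Keep these $X$ blocks of $x$, and replace every other block by the element of $Z$ that maximizes its score. The resulting word has weight $X$ and scores at least as much as $x$. If $\beta^{n-X}\ge\ell$, this word is a decoy with at least $\ell$ copies, and no copy of $x$ is listed. By Markov's inequality and a union bound over the hub words,
$$\mathbb P\big[(u,\ell)\text{ lists a hub}\big]\le H\,7^m\,\ell/\beta^n. \tag{4}$$

For part (b), append one coordinate that brings every object to unit norm. Take it positive for hubs and anchors, zero for requests, and include each decoy with both signs. The gains are unchanged and $N$ at most doubles. Since $\Lambda=1$, no decoy was longer than a hub, so its new coordinate is at least as large in absolute value. One of the two signs therefore preserves the comparison above, and (4) still holds.

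**Adaptive lookups.** Fix the requests and the policy's random choices. Run the policy against an index that omits all hubs. The lookups of this run do not depend on $\xi$, and their lengths sum to at most $Q$. By (4) and (1), with probability at least $1-1/g$ none of them would list a hub in the true catalog. On that event the two runs coincide, by induction on the lookups, and the policy never stores a hub.

The request $r_t$ is independent of $(S_t,\xi)$. Hence (2) gives
$$\mathbb E\,G(r_t,S_t)\le\frac{h\gamma}{g\beta}+\frac1g\cdot\frac{h\gamma}\beta\le\frac{\psi h\gamma}{4\beta}.$$
Together with (3), the expected $\psi$-regret is at least
$$\frac{\psi h\gamma T}{4\beta}\ge\frac{\psi k\gamma T}{4\beta_0}=\Omega(k\rho T).$$
Some choice of $\xi$ and of the request sequence attains at least this expectation. ∎

## III. Proof of Proposition IV.1

Use the unit-norm construction with $\Lambda=1$, $\beta_0=4$, and $n=n_0$. Remove the decoys and keep $\ell$ copies of each anchor. Now $m$ is a constant, so $\gamma=\Omega(c_f)$ and $N=\ell m\beta+kH=O(\ell h/k)$.

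A lookup at a request, of length at most $\ell$, lists only anchors of that request. By (2), the policy gains at most $h\gamma/(g\beta)$ per request in expectation. Comparison with (3) gives $\psi$-regret $\Omega(kc_fT)$. ∎

## IV. Supporting Lemmas for Proof of Theorem IV.2

We use three standard results. In the last two, $K$ is a nonempty compact convex subset of the unit ball and $\Pi_K$ is the Euclidean projection onto $K$.

- **Hedge** [16, Theorem 2.2]. With $E$ actions and rewards in $[0,W]$ fixed in advance, Hedge has expected regret at most $W\sqrt{T\ln(E)/2}$.
- **Follow the regularized leader** [17, Ch. 2]. Let $\eta>0$, $\|g_j\|\le1$, and $p_j=\Pi_K(\eta\sum_{i<j}g_i)$. For every $o\in K$ and every $n$, we have $\sum_{j\le n}\langle g_j,o-p_j\rangle\le1/(2\eta)+\eta n$.
- **Frank–Wolfe** [15, Theorem 1]. Start from any $w\in K$. For $i=0,\dots,m-1$, move $w$ a fraction $2/(i+2)$ of the way toward a maximizer of $\langle z-w,\cdot\rangle$ over $K$. The result minimizes $\frac12\|w-z\|^2$ over $K$ to within $8/(m+2)$. By strong convexity, $\|w-\Pi_K(z)\|\le4/\sqrt m$.

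Fix an integer $m\ge1$, put $\ell=km$, and assume $N\ge\ell$. Call a distribution on objects *spread* if it gives probability at most $1/\ell$ to each object.

**The procedure $\mathrm{Fit}(z)$.** Start from the average embedding of the list returned by $(z,\ell)$. Perform $m$ Frank–Wolfe steps, using the average of the list returned by $(z-w,\ell)$ as the maximizer. The final point is a convex combination of list averages. Output the same combination of the uniform distributions on those lists. This distribution is spread, its mean is the final point, and it uses $(m+1)\ell$ index results.

**Lemma 3.** *Let $\|g_j\|\le1$ for $j\le n$, and let $w_j$ be the mean of $\mathrm{Fit}(m^{-1/2}\sum_{i<j}g_i)$. If an object $o$ is listed in none of these $n$ calls, then*
$$\sum_{j\le n}\langle g_j,o-w_j\rangle\le\frac{\sqrt m}2+\frac{5n}{\sqrt m}.$$

*Proof.* Let $K$ be the convex hull of $o$ and of all averages of $\ell$ distinct objects. The average of a returned list maximizes the score among all such averages. It also scores at least as much as $o$, because $o$ was not listed. Each call is therefore an exact Frank–Wolfe run over $K$. Apply the second result with $\eta=1/\sqrt m$, and add the error $4/\sqrt m$ of the third to each term. ∎

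**Lemma 4.** *Let $A$ be an optimal answer to $r$ under cache state $S^*$. For $o\in A\cap S^*$, let the $Y_o$ be independent random objects, each either equal to $o$ surely or with a spread distribution. Any cache state $S$ containing all the $Y_o$ satisfies*
$$G(r,S^*)-\mathbb E\,G(r,S)\le\sum_{o\in A\cap S^*}\Big(\langle r,o-\mathbb EY_o\rangle+\frac6m\Big).$$

*Proof.* Say that a spread $Y_o$ *clashes* if it belongs to $A$ or equals another $Y_{o'}$. This has probability at most $2k/\ell=2/m$. In $A$, replace $o$ by $Y_o$ whenever $Y_o$ is spread and does not clash. The resulting answer has $k$ distinct objects.

Without a clash, the cost of the position of $o$ changes by $\langle r,o-Y_o\rangle$. With a clash, $o$ is kept and may have to be fetched, which adds at most $c_f\le\langle r,o-Y_o\rangle+3$. Sum over the positions and take expectations. ∎

## V. Proof of Theorem IV.2

Gains are nonnegative, so it suffices to treat $\psi=1$. The empty cache has regret at most $kc_fT$. Set
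$$m=\left\lfloor\frac{\ln(Q/k)}{2\ln(4eh/k)}\right\rfloor,\qquad M=2m\lceil h/k\rceil .$$
Note that $\ln(Q/k)\ge\frac12\ln Q$ and $\ln(4eh/k)\le4\ln(2h/k)$. Three cases are immediate.

- If $m=0$, then $\rho\ge c_f/2$ and the empty cache suffices.
- If $T<M$, then $T\le4h\ln Q$, so $kc_fT\le2kc_f\sqrt{hT\ln Q}$.
- If $N<km$, then $N\le Q$. List the whole catalog and run Hedge on its $h$-tuples.

We now exclude these cases.

**The policy.** Divide time into $M$ periods of $B=\lceil T/M\rceil$ slots, treating slots after $T$ as carrying the zero vector. Since $T\ge M$, we have $hB\le kT/m$. In each period $j$, choose an independent uniform slot $\tau_j$.

For every $J\subseteq[M]$ with $|J|\le2m$, compute
$$P_J=\mathrm{Fit}\Big(m^{-1/2}\sum_{j\in J}r_{\tau_j}\Big)$$
at the end of period $\max J$. Compute $P_\emptyset$ at the start. The total number of index results is at most
$$(m+1)km\Big(\frac{eM}{2m}\Big)^{2m}\le k\Big(\frac{4eh}k\Big)^{2m}\le Q.$$

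The *transcript* of $J$ is the concatenation of the lists obtained for the initial segments of $J$, in order, starting with $\emptyset$. An *expert* is a pair $(J,s)$, where $s$ is a position in this transcript or $s=\infty$. During period $j$, the expert proposes the object at position $s$ if that position has already been computed. Otherwise it proposes a draw from $P_{J\cap[j-1]}$. There are at most $(2m+2)Q\le Q^2$ experts.

At each time slot, draw a proposal independently for each expert and each of the $h$ cache positions. An $h$-tuple of experts then defines a cache state. Run Hedge on these tuples. Conditionally on the sampled slots and the proposals, its expected regret against the best tuple is at most
$$kc_f\sqrt{hT\ln Q}. \tag{5}$$

**A good tuple.** Fix the request sequence, an optimal static state $S^*$, and an optimal answer to each request under $S^*$. For $o\in S^*$, let $\mathcal T_o$ be the set of slots whose answer contains $o$, and let $n_o=|\mathcal T_o|$. Then $\sum_on_o\le kT$. We discard objects with $n_o=0$.

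For the analysis only, put $\pi_o=\min\{1,mB/n_o\}$. Include period $j$ in a random set $J_o$ if $\tau_j\in\mathcal T_o$ and an independent coin of bias $\pi_o$ succeeds. Inclusions are independent across periods and $\mathbb E|J_o|\le m$. By Chebyshev's inequality,
$$\mathbb P\big[|J_o|>2m\big]\le1/m. \tag{6}$$

First ignore the limit on $|J_o|$. Consider the expert $(J_o,s)$, where $s$ is the first occurrence of $o$ in the transcript, or $\infty$ if there is none. Let $w_j$ be the mean of its proposal in period $j$. Once $o$ has been listed, $w_j=o$. Applying Lemma 3 to the earlier periods of $J_o$ gives
$$\sum_{j\in J_o}\langle r_{\tau_j},o-w_j\rangle\le\frac{\sqrt m}2+\frac{5|J_o|}{\sqrt m}.$$

The point $w_j$ depends only on the samples and coins of earlier periods. Each slot of $\mathcal T_o$ is sampled and retained with probability $\pi_o/B$. Writing $j(t)$ for the period of slot $t$, we obtain
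$$\mathbb E\sum_{t\in\mathcal T_o}\langle r_t,o-w_{j(t)}\rangle=\frac B{\pi_o}\,\mathbb E\sum_{j\in J_o}\langle r_{\tau_j},o-w_j\rangle\le\frac{11}2\sqrt m\,\Big(B+\frac{n_o}m\Big).$$

Now truncate $J_o$ to its first $2m$ elements, defining $s$ in the same way. This gives one of the policy's experts. By (6), truncation increases the left side by at most $2n_o/m$.

Assign these experts to distinct cache positions, and fill unused positions with arbitrary experts. Given the samples and the coins, their proposals satisfy the hypothesis of Lemma 4 at every slot. The expected loss of this tuple relative to $S^*$ is therefore at most
$$\sum_{o}\Big[\frac{11}2\sqrt m\Big(B+\frac{n_o}m\Big)+\frac{8n_o}m\Big]\le\frac{19\,kT}{\sqrt m}.$$
Finally, $m\ge\ln Q/(32\ln(2h/k))$. Add (5), and use either this policy or the empty cache, whichever has the smaller bound. ∎

## VI. Proof of Theorem IV.3

Here $k=1$, and constants may depend on $d$, $h$, and $c_f$.

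### A. Upper Bound

Let $K=\mathrm{conv}(\mathcal N)$ and $\delta\in(0,1]$. Let $V$ be a $\sqrt\delta$-net of the sphere of radius $2$, with $|V|=O(\delta^{-(d-1)/2})$. Initialize a set $P$ with the result of any lookup of length one. For each $v\in V$, repeat the following steps.

1. Let $p$ be the projection of $v$ onto $\mathrm{conv}(P)$, and let $u=(v-p)/\|v-p\|$.
2. Look up $(u,1)$, obtaining $o$.
3. If $\langle u,o-p\rangle>\delta$, add $o$ to $P$. Otherwise proceed to the next $v$.

**Number of lookups.** Let $(u,o)$ and a later pair $(u',o')$ both cause additions. The vector $u'$ is an outer normal of the current $\mathrm{conv}(P)$ at the projection point, so $\langle u',o'-o\rangle>\delta$. Also $\langle u,o-o'\rangle\ge0$. Hence
$$\|(o'+u')-(o+u)\|^2\ge4\langle u'-u,o'-o\rangle>4\delta .$$
Extend each $o+u$ to a point $o+\lambda u$ of norm $2$, with $\lambda\ge1$. Projection onto the Minkowski sum of $K$ and the unit ball maps this point back to $o+u$, and is $1$-Lipschitz. The extended points are thus $2\sqrt\delta$-separated on a sphere of radius $2$. There are $O(\delta^{-(d-1)/2})$ additions, and so $O(\delta^{-(d-1)/2})$ lookups in all.

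**Accuracy.** Let $K'$ be the final convex hull of $P$. When the procedure leaves $v$, we have $\mathrm{dist}(v,K)\ge\langle u,v-o\rangle\ge\|v-p\|-\delta$. Therefore
$$\mathrm{dist}(v,K')\le\mathrm{dist}(v,K)+\delta\qquad\text{for all }v\in V. \tag{7}$$
Let an object $o$ be at distance $\Delta>0$ from $K'$, and put $u=(o-\Pi_{K'}(o))/\Delta$. Choose $\lambda\ge1$ with $\|o+\lambda u\|=2$, and choose $v=o+\lambda u+e\in V$ with $\|e\|^2\le\delta$. Then
$$\mathrm{dist}(v,K')\ge\Delta+\lambda+\langle u,e\rangle,\qquad\mathrm{dist}(v,K)\le\|\lambda u+e\|\le\lambda+\langle u,e\rangle+\frac\delta2 .$$
By (7), $\Delta\le3\delta/2$.

**Regret.** For each object $o$ of an optimal cache, let $z_o$ be the sum of the $n_o$ requests it serves. Replace $o$ by an object of $P$ that maximizes $\langle z_o,\cdot\rangle$. The total cost rises by at most $\sum_o3\delta n_o/2\le3\delta T/2$. Hedge on $P^h$ adds at most $c_f\sqrt{hT\ln Q}$.

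Choose $\delta=C'Q^{-2/(d-1)}$, with $C'$ large enough to respect the budget. If this value exceeds $1$, the empty cache already satisfies the claimed bound. ∎

### B. Lower Bound

Let $\delta\in(0,1/4]$ and $\theta=1-\delta-c_f\ge1/4$. Requests are independent uniform unit vectors. For $\psi=1$, regret is a difference of the *net scores*
$$1-C(r,S)=\max\Big\{\max_{o\in\mathcal N}\langle r,o\rangle-c_f,\ \max_{o\in S}\langle r,o\rangle\Big\}.$$
Let $y_1,\dots,y_h$ maximize $\mathbb E\max\{\theta,\max_i\langle r,y_i\rangle\}$ over vectors of norm $1-\delta$, and let $F$ be the maximum.

The decoys are $Q$ copies of each point of a finite set $W$ on the sphere of radius $1-\delta$. We take $W$ fine enough that $\max_{w\in W}\langle u,w\rangle\ge1-\delta-\delta^2$ for every unit vector $u$. The hubs are the unit vectors $x_i=Uy_i/(1-\delta)$, where $U$ is a uniformly random rotation. They come last in the tie order.

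For a fixed unit vector $x$, put
$$p_0=\mathbb P\big[\langle r,x\rangle\ge1-c_f\big]>0,\qquad\kappa=\mathbb P\big[\langle r,x\rangle>1-2\delta\big]=O(\delta^{(d-1)/2}).$$

**The benchmark.** Fetching always offers a net score of at least $\theta-\delta^2$. Replacing the vectors $Uy_i$ by the $x_i$ never decreases $\max\{\theta,\max_i\langle r,\cdot\rangle\}$, since $\theta>0$. If $\langle r,x_1\rangle\ge1-c_f$, then $\langle r,Uy_1\rangle\ge\theta$, and the replacement increases this maximum by at least $\delta\theta\ge\delta/4$. The cache of all hubs thus has expected net score at least
$$F+p_0\delta/4-\delta^2 .$$

**The policy.** A lookup at $u$ can list $x_i$ only if $\langle u,x_i\rangle>(1-2\delta)\|u\|$. As in Sec. II, compare with the run against an index that omits the hubs, which is independent of $U$. The policy ever sees a hub with probability at most $Qh\kappa$.

Fetching offers a net score of at most $\theta+\delta$, and offers more than $\theta$ with probability at most $h\kappa$. A cache of decoys therefore has expected net score at most $F+\delta h\kappa$. Any cache has expected net score at most $F+\delta$, because shrinking a hub to norm $1-\delta$ changes its scores by at most $\delta$. The policy's expected net score per request is thus at most
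$$F+\delta(Q+1)h\kappa .$$

Take $\delta=c'Q^{-2/(d-1)}$, with $c'$ small enough that $\delta\le p_0/16$ and $(Q+1)h\kappa\le p_0/16$. The expected regret is at least $p_0\delta T/8$, and some rotation and request sequence attain at least this value. ∎
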